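\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[2]{\left\lVert #1\right\rVert_{#2}}
\DeclareMathOperator{\diver}{div}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{Sharp thresholds for uniqueness and stability of solutions to a stationary mean field game system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stationary second order mean field game system on the torus, with quadratic Hamiltonian, discount factor $\lambda$, a source term and a bounded regular local coupling $f$. We prove that solutions are unique for every source and every potential if and only if $f+2\lambda\log$ is nondecreasing, and that the same condition characterizes their stability. Without potential, the constant $2$ remains optimal for uniqueness, in each dimension, as $\lambda\to\infty$. If moreover the source is uniform, the best constant valid for all $\lambda$ depends on the dimension. It is exactly $4$, the value given by linearization, in dimension one. It is strictly less than $4$ in every higher dimension, and it tends to $2$ as the dimension grows.
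\end{abstract}

\section{Introduction}

Mean field game (MFG) systems, which go back to Lasry-Lions \cite{LL} and Huang-Malham\'e-Caines \cite{HMC}, describe equilibria among a continuum of identical players. They have a unique solution when the players dislike crowds, and may have several when the players tend to aggregate. In the second case a useful substitute for uniqueness is the notion of \emph{stable solution} of Briani-Cardaliaguet \cite{BC}, which requires the linearized system to have a trivial kernel.

Berry, Ley and Silva \cite{BLS} showed that stable solutions persist under perturbations and can be approximated by finite elements and by Newton's method (see \cite{B} for finite elements in the time-dependent case). They work with the case $V=0$ of the system
\begin{equation}\label{eq:mfg}
\begin{cases}
-\Delta u+\frac12|Du|^2+\lambda u=f(m)+V(x) & \text{in }\TT^d,\\
-\Delta m-\diver(mDu)+\lambda m=\lambda m_0 & \text{in }\TT^d,
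\end{cases}
\end{equation}
which comes from \cite[Chapter 7]{BFY}. They obtain uniqueness and stability in two situations: when $f'\ge0$, and when $\lambda$ exceeds a constant depending on $\norm{f}{W^{1,\infty}}$, $\norm{m_0}{L^\infty}$ and $d$. We ask whether these are two instances of one condition, and how much aggregation a given discount factor can compensate.\\

The answer is expressed through the family of conditions
\begin{equation}\tag{$\mathrm M_c$}\label{eq:Mc}
sf'(s)\ge-c\lambda\quad\text{for all }s>0,
\end{equation}
which say that $f+c\lambda\log$ is nondecreasing. The Lasry-Lions condition is $(\mathrm M_0)$. For couplings $f\in C^1_b(\RR)\cap C^2(\RR)$ we prove three results.

The first is a characterization (Theorem \ref{thm:char}). Given $d$, $\lambda$ and $f$, condition $(\mathrm M_2)$ holds if and only if \eqref{eq:mfg} has a unique solution for all $V$ and $m_0$, and if and only if all its solutions are stable for all $V$ and $m_0$.

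The second concerns the case $V=0$ (Theorem \ref{thm:nopot}). For every $c>2$, every dimension and every large $\lambda$, uniqueness fails for some $m_0$ and some $f$ satisfying \eqref{eq:Mc}.

The third concerns the translation invariant case $V=0$, $m_0=1$. The constant solution is then stable as soon as $f'(1)>-4\lambda$. Let $c_d$ be the supremum of the numbers $c$ such that, for every $\lambda>0$, condition \eqref{eq:Mc} excludes nonconstant solutions. We show in Theorems \ref{thm:rigid} and \ref{thm:cd} that
\[
4=c_1>c_2\ge c_3\ge\dots\ge2,\qquad c_d=2+O(d^{-2/3}).
\]
Thus linearization gives the exact global threshold in dimension one, and only there. We do not determine $c_d$ for $d\geq2$, nor the best constant when $V=0$ and $\lambda$ is fixed.\\

Let us discuss earlier work. Following a suggestion of Lions, Cirant and Porretta \cite{CP} showed that diffusion compensates some lack of monotonicity. For time-dependent and ergodic systems, they prove uniqueness when $f(m)+\gamma m$ is nondecreasing, where $\gamma>0$ depends on bounds for $m$ and $Du$. Condition $(\mathrm M_2)$ involves no such bounds. Other monotonicity conditions are compared in \cite{GM}. The closest computation that we know is due to H\"ofer \cite[identity (3.1)]{H}, for the discounted system in which the terms $\lambda m$ and $\lambda m_0$ are absent. There $m$ is proportional to $e^{-u}$, and this produces a symmetrized relative entropy in the Lasry-Lions identity. No such relation holds for \eqref{eq:mfg}. We use instead a stationary version of the classical relative entropy computation for two Fokker-Planck equations \cite{BRS}; see also \cite{BCDN} for the role of entropy in quadratic MFGs. This part of the paper is short, and most of the work lies in the converse statements and in the equality $c_1=4$. For the latter, the use of a power of the unknown as a weight is in the spirit of \cite{GS,BVV}. The inequality $c_2<4$ relies on three resonant Fourier modes, a mechanism known to cause discontinuous phase transitions in McKean-Vlasov equations \cite{CGPS}.\\

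Section \ref{sec:mfg} introduces the second variation and proves the sufficiency of $(\mathrm M_2)$. Sections \ref{sec:char}, \ref{sec:nopot} and \ref{sec:unif} contain the three results above, and Section \ref{sec:appl} gives some consequences. Two auxiliary proofs are placed in the appendices.

\paragraph{Notations} We set $\TT^d=\RR^d/\mathbb Z^d$ and fix $\alpha\in(0,1)$. Integrals with no domain are taken over the whole torus. The space $C^1_b(\RR)$ consists of the bounded $C^1$ functions with bounded derivative.

\section{The mean field game system}\label{sec:mfg}

We always assume that
\[
\lambda>0,\quad f\in C^1_b(\RR)\cap C^2(\RR),\quad V,\,m_0\in C^{0,\alpha}(\TT^d),\quad m_0\ge0,\quad \int m_0=1 .
\]
Solutions to \eqref{eq:mfg} are understood in $C^{2,\alpha}(\TT^d)\times C^{2,\alpha}(\TT^d)$.

We use the following facts from \cite[Lemma 2.2]{BLS}. For $b\in L^\infty(\TT^d;\RR^d)$, the operator $\rho\mapsto-\Delta\rho+\diver(\rho b)+\lambda\rho$ is an isomorphism from $H^1(\TT^d)$ onto $H^{-1}(\TT^d)$. The solution $m_b$ to
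\[
-\Delta m_b+\diver(m_bb)+\lambda m_b=\lambda m_0
\]
is a positive probability density. For every $p<\infty$ it stays bounded in $W^{1,p}$ when $b$ stays bounded in $L^\infty$.

\subsection{Stable solutions and the second variation}

\begin{defi}[\cite{BC,BLS}]
A solution $(u,m)$ to \eqref{eq:mfg} is \emph{stable} if the system
\begin{equation}\label{eq:lin}
\begin{cases}
\cL v:=-\Delta v+Du\cdot Dv+\lambda v=f'(m)\rho,\\
-\Delta\rho-\diver(\rho Du)+\lambda\rho=\diver(mDv)
\end{cases}
\end{equation}
has no classical solution other than $(v,\rho)=(0,0)$.
\end{defi}

Weak solutions to \eqref{eq:lin} in $H^1\times L^2$ are classical. This is \cite[Lemma 2.7]{BLS}, whose proof only uses the regularity of $u$, $m$ and $f$.

Let $F$ be a primitive of $f$. The energy of a drift $b\in L^\infty(\TT^d;\RR^d)$ is
\[
J(b)=\int\tfrac12m_b|b|^2+F(m_b)+Vm_b .
\]
Given a solution $(u,m)$ and $w\in L^2(\TT^d;\RR^d)$, we define $\rho_w\in H^1(\TT^d)$ and the second variation $Q$ by
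\begin{equation}\label{eq:Q}
-\Delta\rho_w-\diver(\rho_wDu)+\lambda\rho_w=-\diver(mw),\qquad Q(w)=\int m|w|^2+f'(m)\rho_w^2 .
\end{equation}
In particular
\begin{equation}\label{eq:dual}
\int\rho_w\,\cL v=\int m\,w\cdot Dv\quad\text{for all }v\in H^2(\TT^d).
\end{equation}

The next statement is a form of the variational principle of \cite{LL}. It is proved in Appendix \ref{app:var}.

\begin{prop}\label{prop:var}
For every $b_0\in L^\infty(\TT^d;\RR^d)$, system \eqref{eq:mfg} has a solution $(u,m)$ such that $J(-Du)\le J(b_0)$ and $Q\ge0$. In particular, if the form $Q$ of some solution takes a negative value, then \eqref{eq:mfg} has at least two solutions.
\end{prop}

\subsection{Two identities}

\begin{lem}\label{lem:id}
\begin{enumerate}[label={\rm(\roman*)}]
\item For $i=1,2$, let $(u_i,m_i)$ solve \eqref{eq:mfg} with potential $V_i$. Set $v=u_1-u_2$ and $\psi=\log(m_1/m_2)$. Then
\begin{multline}\label{eq:id}
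\int\frac{m_1+m_2}2|Dv+2D\psi|^2+\int\big(f(m_1)-f(m_2)+2\lambda\psi\big)(m_1-m_2)\\
+4\lambda\int m_0(\cosh\psi-1)=-\int(V_1-V_2)(m_1-m_2).
\end{multline}
\item Let $(u,m)$ solve \eqref{eq:mfg}, let $(v,\rho)$ solve \eqref{eq:lin}, and set $h=\rho/m$. Then
\begin{equation}\label{eq:idlin}
\int m|Dv+2Dh|^2+\big(mf'(m)+2\lambda\big)mh^2+2\lambda m_0h^2=0 .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) Test the difference of the Hamilton-Jacobi equations with $m_1-m_2$, and the difference of the Fokker-Planck equations with $v$. This gives the Lasry-Lions identity
\begin{equation}\label{eq:LL}
\int\frac{m_1+m_2}2|Dv|^2+\big(f(m_1)-f(m_2)+V_1-V_2\big)(m_1-m_2)=0 .
\end{equation}
Next, test the equation for $m_1$ with $\psi$, the equation for $m_2$ with $-e^\psi$, and add. Since $m_2e^\psi=m_1$,
\[
\int m_1\big(|D\psi|^2+Dv\cdot D\psi\big)+\lambda m_1\psi+\lambda m_0(e^\psi-1-\psi)=0 .
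\]
Exchanging the indices and summing, we get
\[
\int(m_1+m_2)\big(|D\psi|^2+Dv\cdot D\psi\big)+\lambda(m_1-m_2)\psi+2\lambda m_0(\cosh\psi-1)=0 .
\]
Adding twice this equality to \eqref{eq:LL} yields \eqref{eq:id}.

(ii) Testing the two equations in \eqref{eq:lin} with $\rho$ and $v$ gives $\int m|Dv|^2+f'(m)\rho^2=0$. Now test the second one with $h$. We have $D\rho+\rho Du=mDh+h(Dm+mDu)$, and the equation for $m$ gives $\int hDh\cdot(Dm+mDu)=\frac\lambda2\int(m_0-m)h^2$. Hence
\[
\int m|Dh|^2+mDv\cdot Dh+\tfrac\lambda2(m+m_0)h^2=0 .
\]
We add four times this equality to the first one.
\end{proof}

\begin{prop}\label{prop:suff}
Assume that $sf'(s)\ge-2\lambda$ on an interval $I\subset(0,\infty)$. Then \eqref{eq:mfg} has at most one solution whose density takes its values in $I$, and such a solution is stable.
\end{prop}

\begin{proof}
For two such solutions, the three terms on the left of \eqref{eq:id} are nonnegative and their sum is zero. Hence $Dv=-2D\psi$ and $m_0\psi=0$, so that $m_0/m_1=m_0/m_2$. We subtract the equations
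\[
\Delta\log m_i+|D\log m_i|^2+\Delta u_i+D\log m_i\cdot Du_i=\lambda-\lambda m_0/m_i
\]
and find $-\Delta\psi+(Du_2-D\psi)\cdot D\psi=0$. By the strong maximum principle $\psi$ is constant, hence zero. Then $Dv=0$, and the Hamilton-Jacobi equations give $v=0$.

Similarly, \eqref{eq:idlin} gives $Dv=-2Dh$ and $m_0h=0$. The second equation in \eqref{eq:lin} reads
\[
-\diver(mDh)-(Dm+mDu)\cdot Dh+\lambda m_0h=\diver(mDv),
\]
and therefore reduces to $\Delta h=Du\cdot Dh$. Thus $h$ is constant, hence zero, and then $v=0$.
\end{proof}

\begin{rem}
Proposition \ref{prop:suff} contains both cases of \cite[Theorem 2.9]{BLS}. This is clear when $f'\ge0$. The large discount assumption made there implies $m\le2\norm{m_0}{L^\infty}$ and $\norm{m_0}{L^\infty}\norm{f'}{L^\infty}<\lambda$, so one can take $I=(0,2\norm{m_0}{L^\infty}]$.
\end{rem}

\section{Characterization of the couplings}\label{sec:char}

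\begin{thm}[Uniqueness and stability for all data]\label{thm:char}
Let $d\ge1$, $\lambda>0$ and $f\in C^1_b(\RR)\cap C^2(\RR)$. The following are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item $sf'(s)\ge-2\lambda$ for all $s>0$.
\item For all $V$ and $m_0$, system \eqref{eq:mfg} has exactly one solution.
\item For all $V$ and $m_0$, every solution to \eqref{eq:mfg} is stable.
\end{enumerate}
\end{thm}

\begin{proof}
Propositions \ref{prop:var} and \ref{prop:suff} show that (i) implies (ii) and (iii). Assume from now on that $sf'(s)<-2\lambda$ for some $s>0$.

\emph{Step 1: a formula for $Q$.} We use functions of one coordinate $x\in[-\frac12,\frac12]$. Let $m>0$ and $m_0\geq0$ be smooth, even, periodic probability densities, and let $j$ be the odd function with $j'=\lambda(m_0-m)$. Define $u$ by $u'=-(m'+j)/m$, and then $V$ by the first equation in \eqref{eq:mfg}. Then $(u,m)$ is a solution. For $h$ odd, periodic and Lipschitz, set
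\begin{equation}\label{eq:w}
mw=mh'-hj+\lambda\int_x^{1/2}mh .
\end{equation}
Since $(mh)'+mhu'=mh'-hj$, we have $\rho_w=mh$ and
\begin{equation}\label{eq:Q1}
Q(w)=\int mw^2+f'(m)m^2h^2 .
\end{equation}
Formulas \eqref{eq:w} and \eqref{eq:Q1} contain no derivative of $m$ or $j$. It is therefore enough to make \eqref{eq:Q1} negative when $m$ is a positive step function and $m_0$ is a probability measure. Indeed, we can then mollify $m$, $m_0$ and $j$ with an even kernel and use dominated convergence.

\emph{Step 2: {\rm(ii)} fails.} Fix $L\in(0,\frac14)$ with $2sL<1$, and let $\varepsilon>0$ be small. Let $m=\varepsilon$ on $[0,\sqrt\varepsilon]\cup[L,2L]$ and $m=s$ on $(\sqrt\varepsilon,L)$. On $(2L,\frac12]$, let $m$ be the positive constant for which the even extension has mass one. Take
\[
m_0=\Big(\int_{-2L}^{2L}m\Big)\delta_0+m\mathbf 1_{\{|x|>2L\}},
\]
so that $j(x)=\lambda\int_x^{2L}m$ on $(0,2L]$. Set $\kappa=\lambda sL/\varepsilon$. Let $h$ be continuous, equal to $1-e^{-\kappa x}$ on $[0,L]$, affine on $[L,2L]$ and zero on $[2L,\frac12]$. Then $w=0$ on $(2L,\frac12)$, and on $(0,2L)$
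\[
(mw)(x)=m(x)h'(x)+\lambda\int_x^{2L}m(y)\big(h(y)-h(x)\big)\,dy .
\]
It follows that $|mw|\le2\lambda sLe^{-\kappa x}+O(\varepsilon)$ on $(0,\sqrt\varepsilon)$, and $mw=O(\varepsilon)$ on $(\sqrt\varepsilon,2L)$. Hence
\[
\int_0^{1/2}mw^2\le\frac{(2\lambda sL)^2}{2\kappa\varepsilon}+O(\varepsilon)=2\lambda sL+O(\varepsilon),\qquad
\int_0^{1/2}f'(m)m^2h^2\to s^2f'(s)L .
\]
Thus $Q(w)\le2sL(2\lambda+sf'(s))+o(1)$, which is negative for small $\varepsilon$. After mollification we obtain data $V,m_0$ and a solution $(u^0,m^0)$ whose form $Q$ takes a negative value. Proposition \ref{prop:var} gives a second solution $(u^1,m^1)$, with $Q\ge0$.

\emph{Step 3: {\rm(iii)} fails.} For $\tau\in[0,1]$ let $m^\tau=(1-\tau)m^0+\tau m^1$, and let $u^\tau\in C^{2,\alpha}$ solve
\[
\diver(m^\tau Du^\tau)=\lambda(m^\tau-m_0)-\Delta m^\tau .
\]
The right-hand side has zero mean, so $Du^\tau$ is uniquely determined and continuous in $\tau$. The pair $(u^\tau,m^\tau)$ solves \eqref{eq:mfg} for a suitable $V^\tau\in C^{0,\alpha}$. In the variable $\xi=\sqrt{m^\tau}\,w$, its second variation is $\norm{\xi}{L^2}^2+\langle K_\tau\xi,\xi\rangle$. The operator $K_\tau$ is self-adjoint, compact and norm continuous in $\tau$, because $\xi\mapsto\rho_w$ is a norm continuous family of operators from $L^2$ to $H^1$.

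The bottom of the spectrum of $K_\tau$ is less than $-1$ at $\tau=0$ and at least $-1$ at $\tau=1$. So $-1$ is an eigenvalue for some $\tau$. For this $\tau$ there is $w\ne0$ such that
\[
\int m^\tau w\cdot\tilde w+f'(m^\tau)\rho_w\rho_{\tilde w}=0\quad\text{for all }\tilde w\in L^2(\TT^d;\RR^d).
\]
Let $v\in H^2$ solve $\cL v=f'(m^\tau)\rho_w$. By \eqref{eq:dual} we get $w=-Dv$. Thus $(v,\rho_w)$ is a nontrivial solution to \eqref{eq:lin}, and $(u^\tau,m^\tau)$ is not stable.
\end{proof}

\begin{ex}
For $f(s)=-\kappa\arctan s$, uniqueness and stability hold for all data if and only if $\kappa\le4\lambda$.
\end{ex}

\section{The system without potential}\label{sec:nopot}

In the previous proof, the players start on top of a barrier created by $V$ and make an almost irreversible choice of side. We now show that, when $\lambda$ is large, the coupling alone can force such a choice.

Given $c>0$ and a compact interval $I\subset(0,\infty)$, a \emph{truncated logarithm} is a function $f$ such that $f=-c\lambda\log$ on $I$ and $f'(s)=-c\lambda\eta(s)/s$, where $\eta\in C_c^\infty((0,\infty))$, $0\le\eta\le1$ and $\eta=1$ on $I$. It is smooth, belongs to $C^1_b(\RR)$ and satisfies \eqref{eq:Mc}.

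\begin{thm}[Optimality without potential]\label{thm:nopot}
For every $c>2$ there exists $\lambda_0>0$ with the following property. For all $\lambda\ge\lambda_0$ and $d\ge1$, there are a smooth positive $m_0$ and a smooth $f\in C_b^1(\RR)$ satisfying \eqref{eq:Mc} such that \eqref{eq:mfg} with $V=0$ has at least two solutions.
\end{thm}

\begin{proof}
\emph{Step 1: reduction.} We will find $L>0$ and, for every small $\nu>0$, smooth $2L$-periodic functions $u$, $m>0$, $m_0>0$ and $v$ such that
\begin{equation}\label{eq:nu}
-\nu u''+\tfrac12(u')^2+u=-c\nu\log m,\qquad-\nu m''-(mu')'+m=m_0,
\end{equation}
and
\begin{equation}\label{eq:goal}
c\nu\int_{-L}^Lm(v')^2>\int_{-L}^Lm\,(-\nu v''+u'v'+v)^2 .
\end{equation}
Let us check that this suffices. Multiplying $m$ and $m_0$ by a constant and adding a constant to $u$, we may assume that $m_0$ has mean one. In the variable $x/(2L)$, the pair $(u/\nu,m)$ solves \eqref{eq:mfg} with $V=0$, $\lambda=4L^2/\nu$ and a truncated logarithm. We view it as a solution on $\TT^d$. In these variables \eqref{eq:goal} reads $c\lambda E_1>E_2$, where $E_1=\int m|Dv|^2$ and $E_2=\int m(\cL v)^2$. By \eqref{eq:dual} and the Cauchy-Schwarz inequality, $E_1^2\le E_2\int\rho_{Dv}^2/m$. Hence $Q(Dv)\le E_1-c\lambda E_1^2/E_2<0$, and Proposition \ref{prop:var} applies.

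To solve \eqref{eq:nu}, we start from a smooth odd $2L$-periodic function $p$ and set
\begin{equation}\label{eq:theta}
\theta=\frac{-\nu p''+pp'+p}{c\nu},\qquad\Sigma=1+\nu\theta'-\nu\theta^2+\theta p-p' .
\end{equation}
Let $m>0$ solve $m'=-\theta m$. Then $m$ is even and periodic, and \eqref{eq:nu} holds with $m_0=m\Sigma$ and a suitable primitive $u$ of $p$. We must choose $p$ so that $\Sigma>0$ and \eqref{eq:goal} holds.

\emph{Step 2: the profiles.} Fix $R\ge4$ and $\varepsilon\in(0,\frac14)$. In the estimates as $\nu\to0$, constants may depend on $c$, $R$ and $\varepsilon$.

Let $\gamma$ be smooth and nondecreasing, with $\gamma=0$ on $[0,R]$, $\gamma>0$ on $(R,\infty)$ and $\gamma=\frac32$ on $[R+1,\infty)$. Let $P(0)=-1$ and $P'=\gamma-1$. Then $P$ has a unique zero $L$, we have $L>R+2$, and $P=(x-L)/2$ near $L$. Choose $\beta\in C_c^\infty((\varepsilon,R))$ with $0\le\beta\le1-\varepsilon$ and $\beta=1-\varepsilon$ on $[2\varepsilon,R-1]$. Choose a smooth $P_1$ with
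\[
P_1(0)=0,\qquad P_1'=-\frac{2c\beta}{(1+x)^2}\ \text{ on }[0,R+1],\qquad P_1=0\ \text{ on }[R+2,L].
\]

Near the origin we use the variable $y=x/\nu$. Let $T(y)=\tanh(y/2)$, so that $T''=-TT'$, and let
\[
N(y)=\tanh(y/\varepsilon),\qquad M(y)=\frac1{T'(y)}\int_y^\infty NT',\qquad\Theta=-\frac{M'}M .
\]
The function $M$ is even and positive, and $TM-M'=N$. Let $r$ be the odd solution to
\[
r'+Tr=c\log M-1-2\log\big(2\cosh(y/2)\big).
\]
Differentiating these two equations gives
\begin{equation}\label{eq:inner}
\Theta'-\Theta^2-\Theta T+T'=\frac{N'}M>0,\qquad-r''-(Tr)'-T=c\Theta .
\end{equation}
As $y\to+\infty$ we have $M-1=O(e^{-y})$ and $(r+y)'+T(r+y)=O(ye^{-y})$. It follows that $1-T$, $M-1$, $\Theta$, $r+y$ and their derivatives are $O(e^{-y/2})$ for $y\ge0$.

Let $\chi_0$ be smooth, equal to $1$ on $[0,\varepsilon/2]$ and to $0$ on $[\varepsilon,L]$. On $[0,L]$ we set
\[
p(x)=P(x)+\nu P_1(x)+\chi_0(x)\big[1-T(y)+\nu(r(y)+y)\big].
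\]
We have $p=-T(y)+\nu r(y)$ on $[0,\varepsilon/2]$, and $p=(x-L)/2$ near $L$. So $p$ has a smooth odd $2L$-periodic extension.

\emph{Step 3: $\Sigma>0$ for small $\nu$.} On $[0,\varepsilon/2]$, equations \eqref{eq:theta} and \eqref{eq:inner} give
\begin{equation}\label{eq:thin}
\theta=\frac{\Theta(y)}\nu+\frac{r(r'+1)}c,\qquad\Sigma=2+\frac{N'(y)}{\nu M(y)}+O(e^{-y/2}).
\end{equation}
There is $Y$, independent of $\nu$, such that the error term is at most $1$ in absolute value for $y\ge Y$. For $y\le Y$ the term of order $1/\nu$ dominates. So $\Sigma>0$ on $[0,\varepsilon/2]$ for small $\nu$.

On $[\varepsilon/2,L]$, the difference $p-P-\nu P_1$ and its derivatives are exponentially small. With $\sigma=\gamma/c\in[0,1)$ we obtain, in the $C^1$ norm,
\begin{equation}\label{eq:thout}
\theta=\frac{P\sigma}\nu+\theta_1+O(\nu),\qquad\theta_1=\frac{PP_1'+\gamma P_1-\gamma'}c .
\end{equation}
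Therefore
\[
\Sigma=\frac{P^2\sigma(1-\sigma)}\nu+B+O(\nu),\qquad B=2-\gamma+(P\sigma)'+(1-2\sigma)P\theta_1+\sigma PP_1 .
\]
The function $P^2\sigma(1-\sigma)$ is nonnegative and vanishes only on $[\varepsilon/2,R]\cup\{L\}$. On $[\varepsilon/2,R]$ we have $\theta_1=2\beta/(1+x)$ and $B=2-2\beta\geq2\varepsilon$. At $L$ we have $B=(1+\sigma)/2>0$. By compactness, $\Sigma>0$ on $[\varepsilon/2,L]$ for small $\nu$.

\emph{Step 4: proof of \eqref{eq:goal}.} Normalize $m(0)=M(0)$. Integrating \eqref{eq:thin} and \eqref{eq:thout}, we find on $[0,R]$
\[
m(x)=M(y)\mu(x)\big(1+O(\nu)\big),\qquad\mu(x)=\exp\Big(-\int_0^x\frac{2\beta(z)}{1+z}\,dz\Big).
\]
Take $v=T(y)\chi(|x|)$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on $[0,R/2]$, $\chi=0$ on $[R-1,L]$ and $|\chi'|\le8/R$. By Fatou's lemma and Fubini's theorem,
\[
\liminf_{\nu\to0}\ \nu\int_0^Lm(v')^2\ge\int_0^\infty M(T')^2=\int_0^\infty NTT' ,
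\]
and the right-hand side tends to $\frac12$ as $\varepsilon\to0$.

The function $-\nu v''+pv'+v$ equals $rT'+T$ on $[0,\varepsilon/2]$. It is thus bounded on $[0,L]$ uniformly in $\nu$, and it converges to $\chi-(1+x)\chi'$ for $x>0$. Hence
\[
\lim_{\nu\to0}\int_0^Lm(-\nu v''+pv'+v)^2=\int_0^{R-1}\mu\,\big(\chi-(1+x)\chi'\big)^2 .
\]
As $\varepsilon\to0$, we have $\mu\to(1+x)^{-2}$ on $[0,R-1]$. The last integral then has a limit at most $1+C/R$, with $C$ an absolute constant. Since $c/2>1$, we obtain \eqref{eq:goal} by choosing $R$ large, then $\varepsilon$ small, and then any sufficiently small $\nu$.
\end{proof}

\section{The case of a uniform source}\label{sec:unif}

In this section $V=0$ and $m_0=1$, so that $(f(1)/\lambda,1)$ solves \eqref{eq:mfg}. By Fourier expansion, this solution is stable unless $-f'(1)=(\mu+\lambda)^2/\mu$ for some nonzero eigenvalue $\mu$ of $-\Delta$. In particular it is stable if $f'(1)>-4\lambda$.

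\subsection{Rigidity in dimension one}

\begin{thm}[Rigidity]\label{thm:rigid}
Let $d=1$, $V=0$, $m_0=1$ and $\lambda>0$. If $sf'(s)\ge-4\lambda$ for all $s>0$, then $(f(1)/\lambda,1)$ is the only solution to \eqref{eq:mfg}.
\end{thm}

The proof uses two auxiliary functions, which are given explicitly in Appendix \ref{app:poly}.

\begin{lem}\label{lem:poly}
There exist continuous, piecewise $C^1$ functions $A$ and $S$ on $(0,\infty)$ such that
\begin{equation}\label{eq:A}
\tfrac23t^3\dot A(t)\ge3t^4-t\quad\text{for all }t>0,
\end{equation}
and such that the function
\[
G=(1-t^3)S-\zeta^2-t^2A^2,\qquad\text{where}\quad\zeta=\tfrac12-t^3+\tfrac13S-\tfrac16t\dot S,
\]
vanishes at $t=1$ and is positive elsewhere. Dots denote right derivatives.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Rescaling $x$ and dividing $f$ by $\lambda$, we may assume that $\lambda=1$, on a circle of arbitrary length. The equations show that $u$ and $m$ are of class $C^3$. Set
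\[
p=u',\qquad h=\frac{m'}m,\qquad j=-m'-mp,\qquad k=\frac jm,\qquad\omega=m^{4/3}.
\]
Then
\begin{equation}\label{eq:rel}
p=-h-k,\qquad j'=1-m,\qquad k'=\frac1m-1-hk,\qquad\omega'=\tfrac43\omega h .
\end{equation}
Differentiating the Hamilton-Jacobi equation gives $p''-pp'-p=-mf'(m)h$. By the assumption on $f$,
\begin{equation}\label{eq:Eneg}
E:=\int\omega h(p''-pp'-p)-4\omega h^2\le0 .
\end{equation}
We now bound $E$ from below using only \eqref{eq:rel}.

Integrating the first term by parts and expanding,
\begin{align*}
E&=\int\omega\Big[(h'+\tfrac43h^2)(h'+k')+h(h+k)(1-h'-k')-4h^2\Big]\\
&=\int\omega\Big[(h')^2+\tfrac13h^2h'\Big]+\omega\Big[h'k'+\tfrac13h^2k'-khh'\Big]-3\omega h^2+\omega hk(1-k').
\end{align*}
Let $g=m^{2/3}h$. By \eqref{eq:rel},
\begin{align*}
\omega\Big[(h')^2+\tfrac13h^2h'\Big]&=(g')^2-\tfrac13(\omega h^3)',\\
\omega\Big[h'k'+\tfrac13h^2k'-khh'\Big]&=\frac{\omega h^2}m+\Big(\omega h\big(\tfrac1m-1-hk\big)\Big)' .
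\end{align*}
With $t=m^{1/3}$ and $W=hk$, we arrive at
\begin{equation}\label{eq:E}
E=\int(g')^2-(3t^4-t)h^2+t^4W\big(2-t^{-3}+W\big).
\end{equation}

Note that $t'=th/3$ and $g=t^2h$. The chain rule applies almost everywhere to $A(t)$ and $S(t)$, since $t'=0$ almost everywhere on each level set of $t$. We use the inequality $(g')^2\ge-2A(t)g'-A(t)^2$, integrate by parts and apply \eqref{eq:A}. This gives
\begin{equation}\label{eq:E1}
\int(g')^2\ge\int\tfrac23t^3\dot A(t)h^2-A(t)^2\ge\int(3t^4-t)h^2-A(t)^2 .
\end{equation}

Next let $Z(t)=-S(t)/t^2$. The definition of $\zeta$ means that $\frac13\dot Z=2-t^{-3}+2\zeta t^{-3}$. Since $j\,(Z(t))'=\frac13t^4\dot Z(t)W$, we have
\[
t^4W(2-t^{-3}+W)=j\,(Z(t))'+t^4W^2-2t\zeta W\ge j\,(Z(t))'-\frac{\zeta^2}{t^2}.
\]
Moreover $\int j\,(Z(t))'=\int(m-1)Z(t)=\int(1-t^3)S(t)/t^2$. Together with \eqref{eq:E} and \eqref{eq:E1}, this yields
\[
E\ge\int\frac{G(t)}{t^2}.
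\]
By \eqref{eq:Eneg} and Lemma \ref{lem:poly}, we must have $m\equiv1$. Then $u''=0$, and so $u$ is the constant solution.
\end{proof}

\subsection{Dependence on the dimension}

Recall that $c_d$ is the supremum of the numbers $c$ such that, for all $\lambda>0$ and all $f$ satisfying \eqref{eq:Mc}, the constant solution is the only solution on $\TT^d$.

\begin{lem}\label{lem:comp}
Let $c,\lambda>0$. Let $m>0$ be Lipschitz on $\TT^d$, and let $j\in L^\infty(\TT^d;\RR^d)$ satisfy $\diver j=\lambda(1-m)$. If
\[
\mathcal K:=\int\frac{|Dm+j|^2}{2m}<c\lambda\mathcal H,\qquad\text{where}\quad\mathcal H:=\int m\log m-m+1,
\]
then $c_d\le c$.
\end{lem}

\begin{proof}
Let $f$ be a truncated logarithm on the range of $m$, and let $b=(Dm+j)/m$. Then $m_b=m$ and $J(b)-J(0)=\mathcal K-c\lambda\mathcal H<0$. Proposition \ref{prop:var} gives a nonconstant solution.
\end{proof}

\begin{thm}[Thresholds for a uniform source]\label{thm:cd}
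We have $4=c_1>c_2\ge c_3\ge\dots\ge2$, and $c_d=2+O(d^{-2/3})$ as $d\to\infty$.
\end{thm}

\begin{proof}
A solution on $\TT^d$ is also a solution on $\TT^{d+1}$, so $c_{d+1}\le c_d$. Theorems \ref{thm:char} and \ref{thm:rigid} give $c_d\ge2$ and $c_1\ge4$. The upper bounds come from Lemma \ref{lem:comp}. Since $\int j\cdot D\log m=\lambda\int(m-1)\log m$, we have
\begin{equation}\label{eq:K}
\mathcal K=\int\frac{|Dm-j|^2}{2m}+2\lambda\int(m-1)\log m .
\end{equation}

\emph{Dimension one.} Take $\lambda=4\pi^2$, $m=1+\varepsilon\cos2\pi x$ and $j=m'$. By \eqref{eq:K}, $\mathcal K/(\lambda\mathcal H)\to4$ as $\varepsilon\to0$. Hence $c_1=4$.

\emph{Dimension two.} For $n\ge1$ let $k_1=(2n,0)$, $k_2=(-n,\lfloor\sqrt3n\rfloor)$ and $k_3=-k_1-k_2$. Take $\lambda=4\pi^2|k_1|^2$ and
\[
m=1+\varepsilon\sum_{i=1}^3\cos(2\pi k_i\cdot x),\qquad j=\varepsilon\sum_{i=1}^3\frac{|k_1|^2}{|k_i|^2}D\cos(2\pi k_i\cdot x).
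\]
The pair $(k_1\cdot x,k_2\cdot x)$ is uniformly distributed on $\TT^2$. So the distribution of $m$ does not depend on $n$, and $\int(m-1)^3=\frac32\varepsilon^3$. Consequently
\[
4\mathcal H-2\int(m-1)\log m=2\int(m+1)\log m=\tfrac12\varepsilon^3+O(\varepsilon^4).
\]
Fix a small $\varepsilon>0$ for which this number is positive. As $n\to\infty$ we have $|k_i|/|k_1|\to1$, so the first term in \eqref{eq:K} is $o(\lambda)$. Hence $\mathcal K<4\lambda\mathcal H$ for large $n$, and $c_2<4$.

\emph{Large dimension.} It is enough to construct $m$ and $j$ on $\RR^d$, with $m-1$ and $j$ compactly supported. Indeed, replacing $(m,j,\lambda)$ by $(m(\ell\,\cdot),\ell j(\ell\,\cdot),\ell^2\lambda)$ preserves the constraint and the ratio $\mathcal K/(\lambda\mathcal H)$, and for large $\ell$ the supports fit in the unit cube.

Let $d\ge27$, $k=d^{1/3}$, $a=d-k$, $\lambda=ak$ and $r=|x|$. Fix a nonzero $\phi\in C_c^\infty((1,2))$ with $\phi\ge0$. For large $n$ set
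\[
m=\begin{cases}\min\{r^{-a},n\}&\text{if }r\le1,\\1-\delta\phi(r/n)&\text{if }r\ge1,\end{cases}
\qquad j=-\lambda\frac x{r^d}\int_0^r(m(z)-1)z^{d-1}dz,
\]
where $\delta=O(n^{-d})$ is chosen so that $\int_{\RR^d}(m-1)=0$. For $z\le r\le1$ we have $m(z)\le m(r)(r/z)^a$. Hence $|j|\le arm$ and $|Dm|\le am/r$ for $r\le1$. For $r\ge1$ we have $|j|\le ar^{1-d}$. Moreover, as $n\to\infty$, $m\to1$ uniformly on $\{r\geq1\}$ and $\int_{r>1}|Dm|^2\to0$. After division by the area of the unit sphere, we get
\begin{align*}
\limsup_{n\to\infty}\mathcal K&\le\frac{a^2}2\int_0^1r^{k-1}\Big(\frac1r+r\Big)^2dr+\frac{a^2}2\int_1^\infty r^{1-d}dr=\frac{a^2}k\Big(2+\frac4{k^2-4}+\frac k{2(d-2)}\Big),\\
\liminf_{n\to\infty}\mathcal H&\ge\int_0^1r^{k-1}(-a\log r-1)\,dr=\frac{a-k}{k^2}.
\end{align*}
Therefore
\[
c_d\le\frac{d-k}{d-2k}\Big(2+\frac4{k^2-4}+\frac k{2(d-2)}\Big)=2+O(d^{-2/3}).\qedhere
\]
\end{proof}

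\begin{rem}
Let $d\ge2$ and $c_d<c<4$. Then, for some $\lambda$ and some $f$ satisfying \eqref{eq:Mc}, the constant solution is stable and yet is not the only solution.
\end{rem}

\section{Applications}\label{sec:appl}

Suppose that $V=0$ and that $(\mathrm M_2)$ holds. By Theorem \ref{thm:char}, the stability hypothesis in the sensitivity, finite element and Newton results of \cite[Section 5]{BLS} is satisfied for every $m_0$, and the solution they approximate is the only one. Below the threshold we also obtain a global sensitivity estimate, with a constant that depends neither on $d$ nor on $m_0$.

\begin{cor}[Global sensitivity]
Assume \eqref{eq:Mc} with $c<2$. Let $(u_i,m_i)$, $i=1,2$, be the solutions to \eqref{eq:mfg} with potentials $V_i$ and the same $m_0$. Then
\[
\norm{m_1-m_2}{L^1}\le\frac{\norm{V_1-V_2}{L^\infty}}{(2-c)\lambda}.
\]
\end{cor}

\begin{proof}
By \eqref{eq:id}, $(2-c)\lambda\int\psi\,(m_1-m_2)\le\norm{V_1-V_2}{L^\infty}\norm{m_1-m_2}{L^1}$. Pinsker's inequality gives $\int\psi\,(m_1-m_2)\ge\norm{m_1-m_2}{L^1}^2$.
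\end{proof}

This covers perturbations of the coupling. If $(u_2,m_2)$ is any solution for a coupling $f+\hat f$ and the potential $V_1$, we take $V_2=V_1+\hat f(m_2)$. No monotonicity is needed for $f+\hat f$.

\appendix

\section{Proof of Proposition \ref{prop:var}}\label{app:var}

For $g\in C^{0,\alpha}(\TT^d)$, the equation $-\Delta u+\frac12|Du|^2+\lambda u=g$ has a unique solution $u\in C^{2,\alpha}(\TT^d)$, and $\lambda\norm u{L^\infty}\le\norm g{L^\infty}$ (see \cite[Appendix A]{BLS}). Since $\Delta e^{-u/2}=\frac12(g-\lambda u)e^{-u/2}$, there is $K_0$ such that $\norm{Du}{L^\infty}\le K_0$ whenever $\norm g{L^\infty}\le\norm f{L^\infty}+\norm V{L^\infty}$. Testing the equation for $m_b$ with $u$ gives
\begin{equation}\label{eq:verif}
\int m_b\big(\tfrac12|b|^2+g\big)=\lambda\int m_0u+\frac12\int m_b|b+Du|^2\quad\text{for all }b\in L^\infty .
\end{equation}

Fix $K>\max\{K_0,\norm{b_0}{L^\infty}\}$, and minimize $J$ on $\{\norm b{L^\infty}\le K\}$. Along a subsequence of a minimizing sequence, $b_n$ converges weakly-$*$ to some $b$ and $m_{b_n}$ converges uniformly, necessarily to $m:=m_b$. By weak lower semicontinuity of $b\mapsto\int m|b|^2$, the drift $b$ is a minimizer.

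Let $u$ correspond to $g=f(m)+V\in C^{0,\alpha}$, and let $\tilde m=m_{-Du}$. For $\varepsilon\in(0,1)$ define
\[
m^\varepsilon=(1-\varepsilon)m+\varepsilon\tilde m,\qquad m^\varepsilon b^\varepsilon=(1-\varepsilon)mb-\varepsilon\tilde mDu .
\]
Then $|b^\varepsilon|\le K$ and $m_{b^\varepsilon}=m^\varepsilon$. By the convexity of $(s,z)\mapsto|z|^2/s$ and by \eqref{eq:verif},
\[
0\le J(b^\varepsilon)-J(b)\le-\frac\varepsilon2\int m|b+Du|^2+o(\varepsilon).
\]
So $b=-Du$. By elliptic regularity $m\in C^{2,\alpha}$, and $(u,m)$ solves \eqref{eq:mfg} with $J(-Du)\le J(b_0)$.

Finally let $w\in L^\infty$, and now take $b=-Du+\varepsilon w$. For small $\varepsilon$ we have $|b|\le K$. The function $(m_b-m)/\varepsilon$ solves the equation in \eqref{eq:Q} with right-hand side $-\diver(m_bw)$. Hence $m_b\to m$ in $L^2$, and so uniformly by the $W^{1,p}$ bound, and $(m_b-m)/\varepsilon\to\rho_w$ in $H^1$. By \eqref{eq:verif},
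\[
0\le J(b)-J(-Du)=\frac{\varepsilon^2}2\int m_b|w|^2+\int F(m_b)-F(m)-f(m)(m_b-m)=\frac{\varepsilon^2}2Q(w)+o(\varepsilon^2).
\]
Thus $Q\ge0$ on $L^\infty$, and on $L^2$ by density. \qed

\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}

Set
\[
A(t)=\frac3{4t}(t-1)(3t^2+3t-2)\ \text{ for }t\ge\tfrac12,\qquad A(t)=-\frac3{16}\ \text{ for }t\le\tfrac12 .
\]
This function is continuous. Inequality \eqref{eq:A} is an equality for $t\geq\frac12$, and its right-hand side is negative for $t<\frac12$. We define $S$, and compute $\zeta$, as follows:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
t&S&\zeta\\\hline
0<t<\frac12&\frac34(1-t)&\frac34-\frac18t-t^3\\
\frac12\le t<1&\frac32(1-t)(4t^3-2t^2-t+1)&(1-t)^2(2t^2+\frac32t+1)\\
t\ge1&\frac32(1-t)(8t^2-9t+3)&(1-t)^2(t+2)
\end{array}
\]
The function $S$ is continuous, with $S(\frac12)=\frac38$ and $S(1)=0$.

For $t\ge1$, expanding gives
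\[
16\,G=(1-t)^4(95t^2-28t-28),
\]
and the last factor is positive.

For $\frac12\le t<1$ we get
\[
16\,G=(1-t)^4(-64t^4+59t^2+36t-28).
\]
The last factor is concave on $[\frac12,1]$ and takes the values $\frac34$ and $3$ at the endpoints. It is therefore positive.

For $0<t<\frac12$, set $z=1-2t$. We get
\[
256\,G=48(1+t)z^2+t^2(128t^2-256t^4-13).
\]
Since $4t^2\le1$, we have $48(1+t)\ge192t^2$ and $128t^2-256t^4-13\ge64t^2-13\ge3-32z$. Hence $256\,G\ge t^2(192z^2-32z+3)$. This is positive because the quadratic has negative discriminant. \qed

\end{document}
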